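\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{A Short Proof of Mutual Insurance in Sequential Fundraising}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the sequential fundraising model of Ban and Koren, a project goes ahead if $B$ of $n$ privately informed players invest. They proved that under unanimity ($B=n$) each player invests at least as readily as she would alone, and conjectured this {\em mutual insurance} for every target. We prove it for all $B\le n$ and all Markov equilibria, keeping their conventions for zero-probability events. The proof is a short induction about the belief of the player who settles the outcome. We also derive their delegation theorem for unanimity games from one identity, provided that it is read as a statement about all equilibria, with ties broken pairwise. Examples show that it fails if one keeps only utility-maximizing equilibria, or if one orders the players by their many-player tie-breaking formula.
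\end{abstract}

\section{Introduction}

A baker needs two backers to open a shop, and calls on five neighbors in turn. Each has a private opinion of the venture and hears the earlier answers. Backers gain if the shop opens and thrives, and lose as much if it opens and fails. The first neighbor thinks failure slightly more likely than success. Should she refuse?

Her pledge matters only if the shop opens, so she should ask whether its opening would be good news. Working out how the other four will behave is hard, but she does not have to. If the shop opens, somebody gave the last pledge, knowing that it would be collected. That person thought the shop a good bet. If it does not open, somebody gave the refusal that sank it. Provided that later neighbors never refuse a good bet, that person thought it a bad one. So opening is good news. The first neighbor can afford some pessimism, and she too never refuses a good bet, which is what an induction needs.

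This is our whole proof of {\em mutual insurance}, the main phenomenon in \citet{BK}, henceforth BK. Their Theorem 3 establishes it when the target $B$ equals the number of players $n$. Their proof writes the equilibrium as a system of product equations, and bounds each factor using a monotonicity lemma, which is proved by integral estimates and differentiation. It also sets aside a class of ``irregular'' states. We use none of these steps.

The extreme case of mutual insurance is {\em delegation}, in which a player invests whatever her information, although the prior does not start a cascade. BK describe it in their Theorem 4, which we treat as well. Our results are the following.

\begin{itemize}
\item Mutual insurance holds for all $B\le n$, in every Markov equilibrium that follows BK's conventions for zero-probability events (Theorem \ref{thm:mi}). This contains their Theorem 3 in full. With a description of the cascades, which is needed only to name the cases of equality, it also proves their Conjecture 5.
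\item For $B=n\ge2$, the four statements of BK's delegation theorem hold when they range over all equilibria, with ties broken pairwise between consecutive players (Theorem \ref{thm:del}).
\item This reading differs from BK's, who single out one equilibrium by maximizing utility. For that equilibrium their criterion for delegation is necessary but not sufficient, already with two players (Proposition \ref{prop:ex}). So their Theorem 4 cannot be proved exactly as stated.
\end{itemize}

\subsection{Related Work}

The model, the criteria for delegation and the threshold argument of Section \ref{sec:threshold} are BK's. We know of no proof of their two theorems other than their own, and of no earlier resolution of their conjecture. In our treatment of delegation, the fact that all thresholds have the same hazard ratio comes from the proof of their Proposition 7, and the tie-breaking computation extends their two-player one. We add the converse implications and the passage to $n$ players.

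Information cascades go back to \citet{Banerjee} and \citet{BHW}. That the public belief after an action is an average of the private beliefs leading to it is standard in this literature; see \citet{SS}. Bounding the probabilities of two outcomes by the likelihood ratio at the moment of stopping is the device behind the error bounds of \citet{Wald} for sequential tests. Our contribution is to apply it to the player who settles the fundraising, inside a backward induction. \citet{HH} relate the hazard ratio to the onset of cascades.

In crowdfunding, \citet{AKS} find an insurance effect in a simultaneous game, and \citet{CX} find delegation to a later ``gatekeeper'' in a sequential one. In voting, \citet{DM} study juries with continuous signals, and \citet{DP} relate sequential to simultaneous unanimity voting. One of our examples uses the observation of \citet{McLennan} that a profile maximizing a common payoff is an equilibrium.

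Section \ref{sec:model} recalls the model and Section \ref{sec:analysis} records what we need from Bayes' rule. Section \ref{sec:results} proves the theorems, and Section \ref{sec:discussion} concludes. The proof of mutual insurance does not use the Appendix.

\section{Model}
\label{sec:model}

A project is good ($\omega=1$) or bad ($\omega=0$). Players invest or decline publicly, one at a time. If a target number invest, the fundraising {\em completes} and each investor receives $2\omega-1$. All other payoffs are $0$.

Each player has a binary signal that is correct with a privately known probability $q$. These qualities are independent, with a common density $f_q$ on $[\frac12,Q]$, where $Q<1$ is the top of the support. A player's {\em type} $t$ is $q$ if her signal is good and $1-q$ otherwise. Given $\omega$, types are independent, with densities
\[
f_1(t)=t\,g(t),\qquad f_0(t)=(1-t)\,g(t),\qquad\text{where } g(t):=f_q(\max\{t,1-t\}).
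\]
We write $K:=Q/(1-Q)$.

A {\em likelihood} is a ratio $\Pr[\omega=1\mid\cdot\,]/\Pr[\omega=0\mid\cdot\,]$. The {\em state} $(L,B,n)$ lists the public likelihood, the number of investments missing and the number of players left. The fundraising has completed when $B=0$ and has {\em failed} when $B>n$. An {\em equilibrium} is a perfect Bayesian equilibrium in which behavior depends only on the state and the player's type. We impose no selection among equilibria, so those selected by BK are included.

Zero-probability events are handled by BK's limiting conventions (their equations (13) and (14), as applied in their Corollaries 5 and 6). An unexpected investment multiplies $L$ by $K$, and an unexpected decline divides it by $K$. When completion has probability zero, the ratio of its probabilities under $\omega=1$ and $\omega=0$ is read as one factor $K$ per missing investment. This last rule concerns only players who get $0$ from either action.

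\section{Analysis}
\label{sec:analysis}

Fix an equilibrium and a state with $1\le B\le n$, regarded as the start of the game. Let $\pi_\omega$ be the probability of completion given $\omega$. Let $L^+$ and $L^-$ be the public likelihoods after the current player invests or declines, and let $\pi^+_\omega$ be the probability of completion after she invests. Since $f_0$ and $f_1$ vanish together, an event has probability zero under $\omega=0$ iff it does under $\omega=1$.

\subsection{Thresholds}
\label{sec:threshold}

The player's private likelihood is $\ell:=Lt/(1-t)$. It has no atoms, and the extremes of its support are $L/K$ and $KL$. Declining pays $0$ and investing pays $(\ell\pi_1^+-\pi_0^+)/(1+\ell)$. So she invests when $\ell$ is above the {\em cutoff}
\begin{equation}
\label{eq:cutoff}
c:=\pi_0^+/\pi_1^+,
\end{equation}
and declines when it is below. If $\pi^+_\omega=0$, the convention gives $c=K^{1-B}$. Her {\em threshold} $x$ is defined by $Lx/(1-x)=c$. When $B=1$ we have $c=1$ and $x=1/(1+L)$, as for a player who decides alone.

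\subsection{Inferences}

Let $E$ be an event determined by what one player knows and does, and let $\ell$ be her private likelihood. Conditioning on her information gives
\begin{equation}
\label{eq:avg}
\Pr[E,\ \omega=1]=\mathbb{E}\big[\ell\,\mathbf 1_E\,\mathbf 1_{\omega=0}\big].
\end{equation}
In words, the likelihood given $E$ is an average of $\ell$ over $E$.

In particular, $c<L^+<KL$ if the current player invests with positive probability. If both actions have positive probability, then $L^-<c<L^+$, and $L$ is an average of $L^-$ and $L^+$. An action taken with probability one leaves $L$ unchanged. With the conventions, we always have
\begin{equation}
\label{eq:order}
L^-\le L\le L^+\le KL .
\end{equation}

\section{Solution Properties}
\label{sec:results}

\subsection{Mutual Insurance}

\begin{theorem}[Mutual Insurance]
\label{thm:mi}
In every equilibrium, at every state with $1\le B\le n$:
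\begin{enumerate}
\item \label{mi1} $x\le 1/(1+L)$, with equality only if the player's investment makes completion certain.
\item \label{mi2} $\pi_1\ge\pi_0$, with equality only if completion is certain or impossible.
\end{enumerate}
\end{theorem}

\begin{proof}
We use induction on $n$.

Item \ref{mi1} says that $c\le1$. If $B=1$, then $c=1$ and investing completes the fundraising. If $B>1$, apply item \ref{mi2} for $n-1$ players to \eqref{eq:cutoff}, noting that $c=K^{1-B}<1$ when $\pi_\omega^+=0$.

For item \ref{mi2} we may assume that both outcomes are possible. Consider the player whose action first makes $B=0$ or $B>n$. On completion, she invested with one investment missing, so her private likelihood exceeded $1$ almost surely. On failure, she declined, so by item \ref{mi1} her private likelihood was at most $1$. Each player knows whether her own action completes the fundraising or makes it fail. Summing \eqref{eq:avg} over the players therefore gives
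\begin{equation}
\label{eq:key}
L\,\frac{\pi_1}{\pi_0}\;>\;1\;\ge\;L\,\frac{1-\pi_1}{1-\pi_0}.
\end{equation}
Hence $\pi_1(1-\pi_0)>\pi_0(1-\pi_1)$, that is, $\pi_1>\pi_0$.
\end{proof}

In a unanimity game a decline ends the fundraising. We write $x_i$ for player $i$'s threshold when all her predecessors have invested, and $L_{i-1}$ for the public likelihood that she then faces. By \eqref{eq:order}, $L_{i-1}$ is at least the prior $L$. So item \ref{mi1} specializes to BK's Theorem 3.

\begin{corollary}[Unanimity]
Let $B=n$. In every equilibrium, $x_i\le 1/(1+L_{i-1})\le 1/(1+L)$ for all $i$. The first inequality is strict unless player $i$ is last, or all later players invest with probability one, which is an up-cascade.
\end{corollary}

\subsection{Cascades}

For every target, the cases of equality in item \ref{mi2} are the cascades. Their boundaries were found by BK (Theorem 2 and Corollary 6). We verify them for all equilibria.

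\begin{proposition}[Cascades]
\label{prop:casc}
Let $1\le B\le n$. Completion is certain iff $L\ge K$, and then players invest with probability one. It is impossible iff $L\le K^{-B}$, and then players decline with probability one until the fundraising fails.
\end{proposition}

\begin{proof}
See Appendix \ref{app:casc}.
\end{proof}

Thus $\pi_1>\pi_0$ outside cascades. This is BK's Conjecture 5, and item \ref{mi1} is the consequence they hoped to draw from it.

\subsection{Delegation}

Let $B=n\ge2$. Following BK, player $i$ {\em delegates} if $x_i\le1-Q$ although the prior satisfies $L<K$. If completion is impossible, then by \eqref{eq:order} and Proposition \ref{prop:casc} every player is in a down-cascade, and nobody delegates. We therefore consider equilibria in which all $x_i<Q$.

\subsubsection{The Equilibrium Identity}

Let $G_\omega(x):=\Pr[t>x\mid\omega]$. For $0<x<Q$, an investment at threshold $x$ multiplies the public likelihood by $\rho(x):=G_1(x)/G_0(x)<K$. Put
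\[
H(x):=\frac{1-x}{x}\,\rho(x),\qquad \Lambda:=L\prod_{k=1}^n\rho(x_k),
\]
so that $\Lambda$ is the public likelihood on completion. Player $i$ faces $L_{i-1}=L\prod_{k<i}\rho(x_k)$, and her cutoff is $1/\prod_{k>i}\rho(x_k)$. So the thresholds form an equilibrium iff
\begin{equation}
\label{eq:H}
H(x_1)=\dots=H(x_n)=\Lambda .
\end{equation}

\subsubsection{Tie-Breaking}

Up to the factor $1+L$, every player's ex ante utility is
\[
V:=L\prod_k G_1(x_k)-\prod_k G_0(x_k).
\]
Permuting the thresholds preserves both \eqref{eq:H} and $V$, so who delegates is a matter of tie-breaking. Let $V_{i\to j}$ be the value of $V$ when $x_i$ is replaced by a second copy of $x_j$. This is the payoff of a player who is expected to use $x_i$ but uses $x_j$.

BK require an indifferent player to use a second strategy with small probability. Between two tied strategies, she then prefers $x_i$ when $V_{i\to j}>V_{j\to i}$. We call an equilibrium {\em ordered} if no player prefers her successor's strategy in this sense, that is, if $V_{i\to i+1}\ge V_{i+1\to i}$ for all $i<n$. For $n=2$ this is BK's tie-breaking rule, with both orders allowed if a tie remains. For larger $n$ it makes explicit the reduction to pairs in their proof.

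\subsubsection{When and by Whom}

Define
\begin{align*}
T&:=\{x\in(1-Q,Q): H(x)\ge K\},\\
\Delta(x)&:=(1-x)G_1(x)^2-xG_0(x)^2-(1-2x).
\end{align*}
Since $\rho<K$, we have $T\subseteq(1-Q,\frac12)$.

\begin{theorem}[Delegation]
\label{thm:del}
Fix the quality distribution and $B=n\ge2$.
\begin{enumerate}
\item \label{d1} Some equilibrium, for some $L$, has a delegating player iff $T\neq\emptyset$. This is also the condition for an up-cascade to be able to start in the classical setting $B\le1$.
\item \label{d2} In an equilibrium with a delegating player, all thresholds are below $\frac12$.
\item \label{d3} Delegators precede all other players, in every ordered equilibrium for every $L$, iff $\Delta>0$ on $T$.
\item \label{d4} Delegators follow all other players, in every ordered equilibrium for every $L$, iff $\Delta<0$ on $T$.
\end{enumerate}
\end{theorem}

\begin{proof}
If player $i$ delegates, then $\Lambda=H(x_i)=(1-x_i)/x_i\ge K$. By \eqref{eq:H}, every non-delegator has her threshold in $T$, and there is such a player because $\Lambda>L$. Conversely, given $x\in T$, put
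\begin{equation}
\label{eq:build}
L:=\frac{1-x}{x}<K,\qquad d:=\frac1{1+H(x)}\le1-Q .
\end{equation}
One player at $x$ and all others at $d$, in any order, satisfy \eqref{eq:H}. Finally, a classical player with threshold $x$ faces the likelihood $(1-x)/x$, and her investment moves it to $H(x)$. She starts an up-cascade iff $x\in T$. This proves items \ref{d1} and \ref{d2}.

Now let $i$ delegate, let $x_j=x\in T$, and put $A_\omega:=\prod_{k\ne i,j}G_\omega(x_k)$. The equation $H(x)=\Lambda$ reads $LA_1=A_0(1-x)/x$. Hence
\begin{equation}
\label{eq:swap}
V_{i\to j}-V_{j\to i}=LA_1\big(G_1(x)^2-1\big)-A_0\big(G_0(x)^2-1\big)=\frac{A_0}{x}\,\Delta(x).
\end{equation}
If $\Delta>0$ on $T$, an ordered equilibrium therefore has no delegator directly after a non-delegator. If $\Delta(x)\le0$ for some $x\in T$, the equilibrium $(x,d,\dots,d)$ of \eqref{eq:build} is ordered. This proves item \ref{d3}. Reversing the signs and the order proves item \ref{d4}.
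\end{proof}

\subsubsection{Equilibrium Selection}

BK select an equilibrium in two steps (their Corollary 3 and Proposition 6). A player first maximizes her ex ante utility among the strategies from which no type would deviate. She then breaks ties by maximizing the {\em discriminator} $D(x_i):=\max_j V_{i\to j}$, where we take the maximum over strategies $x_j$ different from $x_i$.

Several parts of Theorem \ref{thm:del} carry over to this selection. Item \ref{d2} and the necessity of $T\neq\emptyset$ hold in every equilibrium. Next, all delegators share the threshold $d=1/(1+\Lambda)$. If $\Delta<0$ on $T$, then \eqref{eq:swap} shows that $D(d)$ is smaller than the discriminator of some non-delegator, as long as one remains, so delegators come last. If $\Delta>0$ on $T$ and the non-delegators share a threshold $x$, then $D(d)>D(x)$, so delegators come first.

The theorem as a whole, however, survives neither step.

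\begin{proposition}[Limits of the Delegation Theorem]
\label{prop:ex}
\leavevmode
\begin{enumerate}
\item There is a quality distribution with $T\ne\emptyset$ for which no equilibrium maximizing $V$ has a delegator, whatever $L$ and $n$. In particular, nobody delegates in BK's selected two-player equilibrium.
\item There is a quality distribution with $\Delta>0$ on $T$, and a three-player equilibrium with a delegator, in which the discriminator gives the first move to a non-delegator.
\end{enumerate}
\end{proposition}

\begin{proof}
See Appendix \ref{app:ex}.
\end{proof}

\section{Discussion}
\label{sec:discussion}

\subsection{Conclusions}

Mutual insurance can be proved without solving for the equilibrium. A successful fundraising ends with an optimist and a failed one ends with a pessimist, and this makes completion good news. Nothing else about the path of play enters, which is why the general target costs no more than unanimity. Delegation is more delicate. Its necessary conditions hold in every equilibrium, but whether it occurs, and who delegates, depend on how an equilibrium is chosen.

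\subsection{Future Work}

We have not characterized the distributions for which a utility-maximizing equilibrium has a delegator. Nor have we decided whether $\Delta>0$ on $T$ puts delegators first when both of BK's selection steps are imposed and the non-delegators use different thresholds. Finally, our induction does not cover sequential voting with $B<n$, where a player who declines still shares in the outcome.

\appendix

\section{Proof of Proposition \ref{prop:casc}}
\label{app:casc}

\begin{proof}
If $L\ge K$, Theorem \ref{thm:mi} gives $x\le1-Q$. The player invests with probability one, $L$ is unchanged, and the argument repeats. If $L<K$, follow the history in which each player declines whenever that has positive probability. By \eqref{eq:order}, the likelihood never rises along it. So any player facing $B=1$ has a threshold above $1-Q$, and declines. This history has positive probability and ends in failure.

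For the second statement we use induction on $B$. Suppose $L\le K^{-B}$. Then $c=K^{1-B}$. This is immediate for $B=1$, and for $B>1$ it holds because $L^+\le K^{1-B}$ makes $\pi_\omega^+=0$. Since $KL\le c$, the player declines with probability one. Both $L$ and $B$ are unchanged, and the argument repeats.

Suppose $L>K^{-B}$. If $\pi_\omega^+=0$, then $B>1$ and $c=K^{1-B}<KL$. The player then invests with positive probability, so $L^+>K^{1-B}$, and induction gives $\pi_\omega^+>0$, a contradiction. Thus $\pi^+_\omega>0$, and it remains to show that she invests with positive probability. Otherwise $c\ge KL=L^+$, that is, $L^+\pi_1^+\le\pi_0^+$. For $B=1$ this contradicts $KL>1$. For $B>1$ it contradicts the left inequality of \eqref{eq:key} at the next state, whose derivation needs only that completion be possible.
\end{proof}

\section{Proof of Proposition \ref{prop:ex}}
\label{app:ex}

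\begin{proof}
Both examples have $Q=\frac45$, so $K=4$, and have $g=\frac{25}4$ on an interval starting at $\frac15$. On that interval,
\[
G_1(x)=\frac{9-25x^2}{8},\qquad G_0(x)=\frac{25(1-x)^2-8}{8}.
\]
The sign of $H-4$ is always that of $P(x):=(1-x)G_1(x)-4xG_0(x)$, and on the same interval
\[
8P(x)=(5x-1)(3x-1)(9-5x).
\]
So the least element of $T$ is $\frac13$, where $G_1=\frac79$ and $G_0=\frac7{18}$.

\medskip\noindent{\em Item 1.}
Let $f_q=\frac{25}4$ on $[\frac23,\frac45]$ and $f_q=1$ on $[\frac12,\frac23)$. On $(\frac13,\frac12)$ we have $G_0+G_1\ge1$, so $P'=-G_1-4G_0+3x(1-x)<0$. Hence $T=\{\frac13\}$.

By the proof of Theorem \ref{thm:del}, an equilibrium with a delegator $i$ has a player $j$ with $x_j=\frac13$, and $LA_1=2A_0$. Its value is
\[
V=A_0\Big(2\cdot\frac79-\frac7{18}\Big)=\frac{6048}{5184}\,A_0 .
\]
Moving both players to the threshold $\frac4{15}$ gives the larger value
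\[
A_0\Big(2\Big(\frac{65}{72}\Big)^2-\Big(\frac{49}{72}\Big)^2\Big)=\frac{6049}{5184}\,A_0 .
\]
It remains to see that the maximum of $V$ over $[1-Q,Q]^n$, which exists by continuity and is positive here, is attained by an equilibrium. At a maximizer, fix a player $m$ and put $C_\omega:=\prod_{k\ne m}G_\omega(x_k)>0$. Then
\[
V=\int_{x_m}^Q\big(LtC_1-(1-t)C_0\big)\,g(t)\,dt .
\]
The bracket increases in $t$. By maximality, up to a null set of types, she invests exactly where it is positive. This is the best response \eqref{eq:cutoff}.

For $n=2$, the last player's response is unique, and BK's first step chooses an equilibrium of largest $V$.

\medskip\noindent{\em Item 2.}
Let qualities be uniform on $[\frac{16}{25},\frac45]$. The formulas above hold up to $\frac9{25}$. On $[\frac9{25},\frac{16}{25}]$ we have $G_1=\frac{18}{25}$ and $G_0=\frac7{25}$. Now $\Delta(\frac13)=\frac{19}{972}$, and
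\[
\Delta'=2-G_1^2-G_0^2-2x(1-x)\,g\,(G_1-G_0).
\]
On $(\frac13,\frac9{25})$ we have $G_1^2+G_0^2<1$ and $G_1-G_0<\frac12$, so $\Delta'>-\frac9{16}$. There $\Delta$ falls by at most $\frac9{16}\cdot\frac2{75}=\frac3{200}<\frac{19}{972}$. On $(\frac9{25},\frac12)$ we have $g=0$ and $\Delta'>0$. Hence $\Delta>0$ on $T$.

At $\frac9{25}$, the function $H$ equals $\frac{32}7>4$. Its left logarithmic derivative there is $\frac{625}{56}-\frac{625}{144}>0$, and it decreases to the right, where $\rho$ is constant. So for $\Lambda$ slightly below $\frac{32}7$ there are $x<\frac9{25}<y$ with $H(x)=H(y)=\Lambda$, both tending to $\frac9{25}$ as $\Lambda\to\frac{32}7$. Put $d:=1/(1+\Lambda)<\frac15$ and $L:=\Lambda/(\rho(x)\rho(y))$, which tends to $\frac{56}{81}<K$. By \eqref{eq:H}, the three distinct strategies $d,x,y$ form an equilibrium in any order, and $d$ delegates.

In the limit, replacing $x$ by $y$ gives the value
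\[
\frac{56}{81}\Big(\frac{18}{25}\Big)^2-\Big(\frac7{25}\Big)^2=\frac{4375}{15625},
\]
while replacing $d$ by either $x$ or $y$ gives
\[
\frac{56}{81}\Big(\frac{18}{25}\Big)^3-\Big(\frac7{25}\Big)^3=\frac{3689}{15625}.
\]
So $D(x)>D(d)$ for $\Lambda$ close enough to $\frac{32}7$, and the delegator does not move first.
\end{proof}

\end{document}
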